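# Fractional Packing in Few Rounds of Oracle Calls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many rounds of simultaneous oracle calls are needed for fractional packing in a clutter with $n$ vertices. Given an oracle for minimum cost edges, a randomized scheme finds a $(1-\varepsilon)$-optimal packing in $O(\varepsilon^{-5/2}\sqrt n\log^{3/2}n)$ expected rounds of $O(n\log n)$ calls. The scheme applies to every packing linear program with $n$ constraints whose columns are given by a pricing oracle. For fixed $\varepsilon$ and polynomially many calls per round, the bound is best possible up to logarithmic factors, already for ideal clutters with unit capacities. If minimization for the blocker is also available, $\Omega((n/\log^2 n)^{1/3})$ rounds are still necessary. With both oracles, an ideal clutter with integral capacities and minimum cover capacity $\tau$ can be packed optimally in $O(\tau^3\log^4(n\tau))$ expected rounds, and a polynomial dependence on $\tau$ cannot be avoided.

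## 1 Introduction

Let $\mathcal C=(V,\mathcal E)$ be a *clutter*, that is, a family of pairwise incomparable subsets (*edges*) of a set $V$ of $n$ *vertices*. Its *blocker* $(V,\mathcal B)$ consists of the minimal sets that meet every edge. For a capacity function $w\ge \mathbf 0$, put $\tau=\min\{w(B)\mid B\in\mathcal B\}$. The fractional packing problem is

$$\nu=\max\Big\{\sum_{E\in\mathcal E}y_E\ \Big|\ \sum_{E\in\mathcal E}y_E\chi_E\le w,\ y\ge\mathbf 0\Big\}.\tag{1}$$

The clutter is *ideal* if $\nu=\tau$ for every $w$. Paths, arborescences, $T$-joins and dijoins give examples.

Matsuoka [14] solved (1) for all ideal clutters by means of two oracles. **MINC** returns an edge of minimum cost, and **MINB** returns a member of $\mathcal B$ of minimum capacity, in each case for a given nonnegative vector. That scheme performs up to $n$ iterations, each of which needs the outcome of the preceding one.

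The approximation schemes that use MINC alone are sequential in the same way. The method of Plotkin, Shmoys and Tardos [17] takes a number of steps proportional to the *width*, here $\nu/\min_v w(v)$. The methods of Grigoriadis and Khachiyan [8] and of Garg and Könemann [7] do not depend on the width, and take about $n$ steps. In contrast, an explicitly listed packing program can be approximated in polylogarithmic parallel time [13, 18]. Those algorithms inspect all columns at once, which is impossible when there are exponentially many edges.

We ask how much of this sequential behavior is necessary. In one *round*, an algorithm submits a batch of calls that may depend on the answers from earlier rounds. We allow polynomially many calls per round and obtain three results.

1. For every clutter and all capacities, MINC suffices to find a $(1-\varepsilon)$-optimal packing in $O(\varepsilon^{-5/2}\sqrt n\log^{3/2}n)$ expected rounds. This holds for arbitrary packing linear programs with a pricing oracle (Theorem 3.5). To our knowledge, it is the first width-independent bound of order $n^{1-\Omega(1)}$ in this generality.
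2. For an ideal clutter with integral capacities, the two oracles yield an *optimal* packing in $O(\tau^3\log^4(n\tau))$ expected rounds (Theorem 4.4).
3. Any constant-factor approximation needs $\Omega(\sqrt n/\log n)$ rounds with MINC, and $\Omega((n/\log^2n)^{1/3})$ rounds with both oracles. This holds for randomized algorithms, on ideal clutters with unit capacities (Theorem 5.2). With MINC alone and general capacities, an optimal packing needs $\Omega(n/\log n)$ rounds (Theorem 5.3).

Thus, for fixed $\varepsilon$, approximate packing with a pricing oracle takes $\sqrt n$ rounds up to logarithmic factors. Moreover, no scheme in the two-oracle model of [14] runs in polylogarithmically many rounds.

Our scheme updates prices as in [7]. The new ingredient is Lemma 3.1. Under exponentially perturbed prices, raising the price of one large entry in most of the *sampled* columns raises the expected minimum over *all* columns. This lets a small sample play the role of a blocking flow.

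Several of the tools have earlier sources. Exponential perturbations and shifting arguments for them appear in Kalai and Vempala [11]. Progress by blocking short paths is used in parallel flow algorithms that have access to the network [3, 9]. The lower bounds hide a chain of layers, in the manner of Karp, Upfal and Wigderson [12], Nemirovski [16], and Bshouty and Cleve [4]. General methods for parallel convex optimization [5] depend polynomially on a Lipschitz constant, which in our problem grows with the width.

Section 2 fixes the model and quotes some probabilistic facts. Section 3 describes the approximation scheme. Section 4 uses it to find optimal packings in ideal clutters, and Section 5 proves the lower bounds.

## 2 Preliminaries

We assume $n\ge2$, and that $\mathcal E$ is nonempty and does not contain the empty set. Algorithms may use real arithmetic and draw exponential and Gaussian random variables. An oracle may break ties arbitrarily.

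Vertices of capacity zero can be deleted, and deletion preserves ideality. To simulate the oracles afterwards, give these vertices a large cost in MINC; in MINB, give them capacity zero and remove them from the answer. If no edge survives, then $\nu=0$. We therefore assume $w>\mathbf 0$.

A *packing program* is given by a finite set $\mathcal A\subseteq\mathbb R_+^V\setminus\{\mathbf 0\}$ of *columns*. For $y\in\mathbb R_+^{\mathcal A}$, write $|y|=\sum_a y_a$ and $Ay=\sum_a y_a a$. The optimal value is

$$\nu=\max\{|y|\mid Ay\le\mathbf 1,\ y\ge\mathbf 0\}.$$

A *pricing oracle* returns a column minimizing $c^\top a$ for a given $c\ge\mathbf 0$. Problem (1) has the columns $a_E(v)=\chi_E(v)/w(v)$, and MINC serves as its pricing oracle. Averaging over an optimal solution gives

$$\min_{a\in\mathcal A}c^\top a\le c(V)/\nu\qquad(c\ge\mathbf 0).\tag{2}$$

For an ideal clutter we use the following standard facts; see [14, Section 2].

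- If $z\ge\mathbf 0$ and $z(B)\ge1$ for all $B\in\mathcal B$, then $z$ dominates a convex combination of the vectors $\chi_E$, $E\in\mathcal E$.
- The same statement holds with $\mathcal E$ and $\mathcal B$ interchanged.

Besides Hoeffding's inequalities [10], including the version for sampling without replacement, we need two facts on Gaussian vectors.

*Anderson's inequality* [2]. If $g_1,g_2$ are independent centered Gaussian vectors, then $\Pr[\|g_1+g_2\|\le t]\le\Pr[\|g_2\|\le t]$ for every seminorm and every $t$.

*Nazarov's inequality* [6, Lemma A.1]. There is an absolute constant $C$ with the following property. If $Y\in\mathbb R^p$, $p\ge2$, is a centered Gaussian vector whose coordinates have variance one, then

$$\Pr[Y\le b+t\mathbf 1]-\Pr[Y\le b]\le Ct\sqrt{\log p}$$

for all $b\in\mathbb R^p$ and $t>0$.

**Lemma 2.1.** *There is an absolute constant $c_0>0$ such that the following holds. Let $g$ be a standard Gaussian vector, let $u_1,\dots,u_p$ be nonzero vectors, and let $m$ be the median of $X=\max_i|u_i^\top g|$. Then $\Pr[X\le(1+\eta)m]\le3/4$ for $\eta=c_0/\log(2p)$.*

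*Proof.* Put $T=\sqrt{2\ln(16p)}$ and $I=\{i\mid m\le T\|u_i\|_2\}$. The probability that $|u_i^\top g|>m$ for some $i\notin I$ is at most $2pe^{-T^2/2}=1/8$. Hence $I\neq\emptyset$, and $\max_{i\in I}|u_i^\top g|\le m$ has probability at most $5/8$.

Apply Nazarov's inequality to the variables $\pm u_i^\top g/\|u_i\|_2$ with $i\in I$. Replacing $m$ by $(1+\eta)m$ raises their thresholds by at most $\eta T$. The probability therefore grows by at most $C\eta T\sqrt{\log(2p)}$, which is at most $1/8$ for small $c_0$. □

## 3 A Parallel Packing Scheme

In this section $\mathcal A$ is an arbitrary packing program. Fix $0<\varepsilon\le1/2$ and a parameter $\theta>0$, and put

$$M=\ln(4n),\qquad N=8n,\qquad K=\lceil\varepsilon^{-1}\log_2n\rceil.$$

An entry of a column is *large* if it exceeds $1/\theta$. For $S\subseteq V$, let $\|a\|_S=\max_{v\in S}a(v)$, with $\|a\|_\emptyset=0$.

A typical round makes one of two kinds of progress. Either it packs an amount proportional to $\theta$, or it is stopped by large entries and raises a smoothed minimum cost by an amount proportional to $1/\theta$. We choose $\theta$ at the end to balance the two.

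### 3.1 Perturbed Prices

Let $Z\in\mathbb R_+^V$ have independent exponential coordinates of mean one. The box $\Omega=[0,M]^V$ has probability at least $1-ne^{-M}=3/4$. For prices $\pi>\mathbf 0$ and a number $\sigma>0$, define

$$c_Z=\pi+\sigma(M\mathbf 1-Z),\qquad \Psi(\pi)=\mathbb E\Big[\big(\min_{a\in\mathcal A}c_Z^\top a\big)^+\Big],$$

where $t^+=\max\{t,0\}$. Almost surely the minimum is attained by a unique column $a_Z$. If $Z\in\Omega$, then $c_Z\ge\pi$, so the oracle can find $a_Z$.

The function $\Psi$ is nonnegative and nondecreasing. It is used only in the analysis.

**Lemma 3.1.** *For every $S\subseteq V$,*

$$\Psi(\pi+\sigma\chi_S)-\Psi(\pi)\ \ge\ (1-e^{-1})\,\sigma\ \mathbb E\big[\|a_Z\|_S\,\mathbf 1_{\{Z\in\Omega\}}\big].$$

*Proof.* We may assume $S\ne\emptyset$. For $0\le t\le1$, put

$$X_t(Z)=\min_{a\in\mathcal A}\{c_Z^\top a+t\sigma\|a\|_S\}.$$

Since $\|a\|_S\le a(S)$, the left-hand side of the claimed inequality is at least $\mathbb E[X_1^+-X_0^+]$.

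For each column $a$, choose $v_a\in S$ with $a(v_a)=\|a\|_S$. Let $\Omega_a$ be the set of $Z\in\Omega$ for which $a$ is the unique minimizer in $X_0(Z)$. Take $Z\in\Omega_a$, and let $Z'=Z+t\chi_{\{v_a\}}$. Every column $b$ satisfies

$$c_{Z'}^\top b+t\sigma\|b\|_S=c_Z^\top b+t\sigma\big(\|b\|_S-b(v_a)\big)\ \ge\ c_Z^\top b,$$

with equality for $b=a$. Hence $a$ is the unique minimizer in $X_t(Z')$, and $X_t(Z')=X_0(Z)>0$.

It follows that, for fixed $t$, the sets $\Omega_a+t\chi_{\{v_a\}}$ are pairwise disjoint. On the set belonging to $a$, the derivative of $X_t^+$ with respect to $t$ equals $\sigma\|a\|_S$. By the form of the exponential density, this set has probability $e^{-t}\Pr[\Omega_a]$.

For every $Z$, the function $t\mapsto X_t^+(Z)$ is continuous, piecewise linear and nondecreasing. Fubini's theorem therefore gives

$$\mathbb E[X_1^+-X_0^+]\ \ge\ \int_0^1\sum_{a}\sigma\|a\|_S\,e^{-t}\Pr[\Omega_a]\,dt,$$

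which is the required bound. □

### 3.2 Computation of a Blocking Packing

The next lemma packs a list of sampled columns without further oracle calls.

**Lemma 3.2.** *Given at most $N$ columns, one can compute nonnegative multiplicities $f$ on them with $Af\le\varepsilon\mathbf 1$ such that at least one of the following holds.*

*(a) $|f|\ge\varepsilon\theta/4$.*

*(b) Every given column has a large entry in $S=\{v\mid (Af)(v)\ge\varepsilon/4\}$.*

*The computation consists of $O(\log N)$ parallel doubling steps.*

*Proof.* Form $\hat a$ from each column $a$ by replacing the entries that are not large by zero, and appending an extra row with entry $1/\theta$. Start with $f_a=\varepsilon/(2N\|\hat a\|_\infty)$. Call a row *saturated* if its load in $\sum_af_a\hat a$ is at least $\varepsilon/4$.

In one step, double $f_a$ for every $a$ such that $\hat a$ vanishes on all saturated rows. The load of a saturated row does not change, and any other load at most doubles. Thus all loads remain at most $\varepsilon/2$. After $\lceil\log_2N\rceil$ steps, every $\hat a$ is positive on some saturated row, since a column doubled that often would saturate a row by itself.

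The extra row gives $|f|/\theta\le\varepsilon/2$. Hence the discarded entries contribute at most $\varepsilon/2$ to each load, and $Af\le\varepsilon\mathbf 1$. If the extra row is saturated, then (a) holds. Otherwise (b) holds. □

### 3.3 The Algorithm

Throughout the algorithm, $\Phi$ denotes the current value of $\pi(V)$.

**Parallel Fractional Packing**

**Input:** Parameters $\varepsilon$ and $\theta$, and a pricing oracle.
**Output:** A feasible solution of the packing program.

**Step 0:** Set $\pi\leftarrow\mathbf 1$ and $y\leftarrow\mathbf 0$.

**Step 1:** (Starting a phase) Replace every $\pi(v)$ simultaneously by $\max\{\pi(v),\varepsilon\Phi/n\}$. Let $\Phi_0$ be the resulting value of $\Phi$, and set $\sigma\leftarrow\varepsilon^2\Phi_0/(8nM)$.

**Step 2:** (One round) Draw $N$ independent copies of $Z$. Call the oracle on $c_Z$ for each copy that lies in $\Omega$.

**Step 3:** Apply Lemma 3.2 to the returned columns. Set $y\leftarrow y+f$, and set $\pi(v)\leftarrow\pi(v)\,(1+(Af)(v))$ for every $v$.

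**Step 4:** If $\Phi<2\Phi_0$, go to Step 2. Otherwise the phase ends. If fewer than $K$ phases have ended, go to Step 1. After $K$ phases, return $y/\|Ay\|_\infty$.

The quality of the output depends neither on $\theta$ nor on the random choices.

**Lemma 3.3.** *The output has value at least $(1-5\varepsilon)\nu$. Moreover, $|y|\le3K\nu$ at all times.*

*Proof.* Since $n\sigma M\le\varepsilon\Phi$, inequality (2) shows that every returned column satisfies

$$\pi^\top a\le c_Z^\top a\le(1+\varepsilon)\Phi/\nu.$$

Step 3 increases $\Phi$ by $\pi^\top Af$, so it increases $\ln\Phi$ by at most $(1+\varepsilon)|f|/\nu$. Let $G$ be the total increase of $\ln\Phi$ over all executions of Step 3. At termination,

$$K\ln2\le G\le(1+\varepsilon)|y|/\nu.$$

Each execution of Step 1 increases $\ln\Phi$ by at most $\varepsilon$. The final value of $\Phi$ therefore satisfies

$$\ln\Phi\le\ln n+\varepsilon K+G\le(1+3\varepsilon)G.$$

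For $0\le t\le\varepsilon$ we have $\ln(1+t)\ge t/(1+\varepsilon)$. Hence, at all times,

$$\|Ay\|_\infty\le(1+\varepsilon)\max_v\ln\pi(v)\le(1+\varepsilon)\ln\Phi.\tag{3}$$

The output thus has value at least $\nu/((1+\varepsilon)^2(1+3\varepsilon))\ge(1-5\varepsilon)\nu$.

Finally, a phase multiplies $\Phi$ by at most $2(1+\varepsilon)^2\le4.5$. So $\ln\Phi\le\ln n+K\ln4.5\le2K$ at all times. By (3), we get $|y|\le\nu\|Ay\|_\infty\le3K\nu$. □

**Lemma 3.4.** *The expected number of rounds is at most*

$$2K\left(\frac{12\,\nu}{\varepsilon\theta}+\frac{160\,nM\theta}{\varepsilon^2\nu}\right).$$

*Proof.* By Lemma 3.3, alternative (a) of Lemma 3.2 occurs in at most $12K\nu/(\varepsilon\theta)$ rounds.

Condition on the history before some round. For $S\subseteq V$, let

$$p(S)=\Pr[Z\in\Omega\text{ and }\|a_Z\|_S\le1/\theta].$$

Call the round *representative* if, for every $S$ with $p(S)>1/4$, some returned column has no large entry in $S$. By a union bound over all $S$, the round fails to be representative with probability at most $2^n(3/4)^{8n}\le1/2$.

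Consider a representative round in which (b) holds, with the set $S$ defined there. Then $p(S)\le1/4$, and so

$$\Pr[Z\in\Omega\text{ and }\|a_Z\|_S>1/\theta]\ge1/2.$$

During the phase, every price is at least $\varepsilon\Phi_0/(2n)$. Step 3 therefore raises each price in $S$ by at least $\varepsilon^2\Phi_0/(8n)\ge\sigma$. By monotonicity and Lemma 3.1, the value of $\Psi$ grows by at least $\sigma/(4\theta)$.

Within a phase, $\sigma$ is fixed and $\Psi$ never decreases. Since $c_Z\le\pi+\sigma M\mathbf 1$ and $\Phi\le3\Phi_0$, inequality (2) gives

$$0\le\Psi\le(1+\varepsilon)\Phi/\nu\le5\Phi_0/\nu.$$

Consequently a phase contains at most $20\Phi_0\theta/(\nu\sigma)=160nM\theta/(\varepsilon^2\nu)$ representative rounds of type (b).

The total number of representative rounds is thus always at most half of the stated bound. Each round is representative with conditional probability at least $1/2$, and the lemma follows. □

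**Theorem 3.5.** *Let $0<\varepsilon<1$. For any packing program with $n$ constraints and a pricing oracle, a solution of value at least $(1-\varepsilon)\nu$ can be found in*

$$O\big(\varepsilon^{-5/2}\sqrt n\,\log^{3/2}n\big)$$

*expected rounds, with $O(n\log n)$ calls per round. In particular, this holds for every clutter given by MINC, with arbitrary capacities.*

*Proof.* Call the oracle on $\mathbf 1$, and let $\alpha=a(V)$ for the returned column $a$. Then $\nu\le n/\alpha$ by (2), and packing $a$ alone gives $\nu\ge1/\alpha$.

Run the algorithm with accuracy $\varepsilon/5$ simultaneously for the values

$$\theta=\frac{2^i}{\alpha}\sqrt{\frac{\varepsilon}{nM}},\qquad i=0,\dots,\lceil\log_2n\rceil,$$

and return the first output. It is correct by Lemma 3.3. One of these values is within a factor of two of $\nu\sqrt{\varepsilon/(nM)}$. For that run, Lemma 3.4 gives $O(K\varepsilon^{-3/2}\sqrt{nM})$ expected rounds. □

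The computation between two rounds has polynomial work and arithmetic depth $O(\log^2n)$. Hence an oracle of depth $d\ge1$ yields a parallel algorithm of expected depth $\sqrt n\,d$, up to factors polynomial in $\log n$ and $1/\varepsilon$. The total number of calls is larger than in the sequential methods.

**Remark 3.6.** Suppose that no column has a large entry. Then we may take $\sigma=0$ and make one call per round. Lemma 3.3 remains valid, and every round is of type (a). The algorithm becomes deterministic and ends within $O(\varepsilon^{-2}(\nu/\theta)\log n)$ rounds. This is the width-dependent bound of [17].

## 4 Application — Optimal Packings in Ideal Clutters

Let $\mathcal C$ be ideal, and let $w$ be a positive integral capacity function. One call of MINB gives $\tau$. Put

$$x=w/\tau,\qquad\mathcal T=\{D\in\mathcal B\mid w(D)=\tau\},\qquad H^*=\operatorname{span}\{\chi_D\mid D\in\mathcal T\}.$$

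Each member of $\mathcal T$ has at most $\tau$ vertices, so $|\mathcal T|\le(n+1)^\tau$. On the set $V_0=\bigcup_{D\in\mathcal T}D$ we have $x\le\mathbf 1$. Call an edge *tight* if it meets every $D\in\mathcal T$ exactly once.

We first compute $H^*$, which gives access to the tight edges. We then approximate several points around $x$ so accurately that a convex combination of the results is optimal.

### 4.1 The Span of the Minimum Covers

**Lemma 4.1.** *If $H$ is a proper subspace of $H^*$, then some $\chi_D$ with $D\in\mathcal T$ has Euclidean distance at least $1/(3n^{3/2})$ from $H$.*

*Proof.* Choose a basis $\chi_{D_1},\dots,\chi_{D_k}$ of $H^*$ with $D_i\in\mathcal T$, and let $l$ be its sum. Take a unit vector $u\in H^*$ orthogonal to $H$, with $l^\top u\ge0$. Put $c=l+u/(2\sqrt n)$. Both $l$ and $u$ are supported in $V_0$, where $l\ge\mathbf 1$. Hence $c\ge\mathbf 0$ and $|c^\top x-k|\le1/2$.

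If an edge $E$ meets every $D_i$ once, then $\chi_E-x$ is orthogonal to $H^*$, and so $c(E)=c^\top x$. Every other edge satisfies $c(E)\ge k+1/2\ge c^\top x$.

Thus $z=c/(c^\top x)$ satisfies $z(E)\ge1$ for all edges, and $w^\top z=\tau$. By ideality and $w>\mathbf 0$, the vector $z$ is a convex combination of the $\chi_D$ with $D\in\mathcal T$. Since

$$u^\top z\ge\frac1{2\sqrt n\,(k+1/2)}\ge\frac1{3n^{3/2}},$$

the same lower bound holds for $u^\top\chi_D$ for some $D\in\mathcal T$. □

**Lemma 4.2.** *A family $\mathcal D\subseteq\mathcal T$ spanning $H^*$ can be found in $O(\tau\log^2n)$ expected rounds of $O(n)$ calls of MINB.*

*Proof.* Consider the seminorm $\|g\|=\max_{D\in\mathcal T}|g(D)|$. A maximizer can be found by calling MINB on $w\pm\xi g$, where $\xi>0$ and $\xi\|g\|_1<1/2$. Both answers lie in $\mathcal T$ because $w$ is integral.

Start with $\mathcal D=\emptyset$, and let $H$ denote the current span. In each round, draw $64n$ independent standard Gaussian vectors in $H^\perp$, and add their maximizers to $\mathcal D$. Almost surely, the seminorms vanish exactly when $H=H^*$, and then we stop.

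Let $m(H)$ be the median of $\|g\|$ for a standard Gaussian $g$ in $H^\perp$. Initially $m(H)\le2n$. By Anderson's inequality, $m(H)$ never increases. By Lemma 4.1, it is $\Omega(n^{-3/2})$ as long as $H\ne H^*$. It therefore suffices to show the following: with probability at least $1/2$, the new span $H'$ equals $H^*$ or satisfies $m(H')\le m(H)/(1+\eta)$, where $\eta=\Omega(1/(\tau\log n))$.

Almost surely, all maximizers for $g$ have the same projection onto $H^\perp$ up to sign. Let $p(H')$ be the probability that the maximizer for a fresh $g$ lies outside $H'$. Expose the samples one at a time. The probability that a sample enlarges the span is nonincreasing in its index, and these probabilities sum to at most $n$. Hence $\mathbb E[p(H')]\le1/64$, and $p(H')\le1/32$ with probability at least $1/2$. Assume this, and assume $H'\neq H^*$.

Write a fresh $g$ as $g_1+g_2$, where $g_1\in H'\cap H^\perp$ and $g_2\in H'^\perp$ are independent. Put

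$$X=\max\{|g_1(D)|\mid D\in\mathcal T,\ \chi_D\in H'\}.$$

With probability at least $15/16$, both $\|g_1+g_2\|$ and $\|g_1-g_2\|$ equal $X$. In that case $\|g_2\|\le X$ by the triangle inequality. Also $X\le\|g\|$, so $\Pr[X\le m(H)]\ge1/2$. Since $X$ and $g_2$ are independent,

$$\tfrac12\Pr[\|g_2\|>m(H)]\le\Pr[\|g_2\|>X]\le\tfrac1{16}.$$

Thus $\Pr[\|g_2\|\le m(H)]\ge7/8$. On the other hand, Lemma 2.1 and $|\mathcal T|\le(n+1)^\tau$ give $\Pr[\|g_2\|\le(1+\eta)m(H')]\le3/4$ for some $\eta=\Omega(1/(\tau\log n))$. Hence $m(H)>(1+\eta)m(H')$. □

An edge that meets every member of $\mathcal D$ once is tight, because $\chi_E-x$ is then orthogonal to $H^*$. As in [14], we can therefore restrict MINC to tight edges by adding a large multiple of $\sum_{D\in\mathcal D}\chi_D$ to the cost.

### 4.2 Refinement of Approximate Packings

Put $\gamma=1/(\tau+1)$. Call $z$ *admissible* if $z\ge(1-\gamma)x$ and $z(D)=1$ for all $D\in\mathcal T$. For such $z$, every $B\in\mathcal B\setminus\mathcal T$ satisfies

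$$z(B)\ge(1-\gamma)(\tau+1)/\tau=1.$$

By ideality, $z$ dominates a convex combination of edges, and these edges must be tight.

For $\tau=2$, a similar neighborhood appears in [1]. We exploit it by iterative refinement, an idea also used for the approximate Carathéodory problem in [15].

**Lemma 4.3.** *Let $z\ge(1-\gamma/2)x$ be admissible, and let $k\ge1$. Given $\mathcal D$, one can find a convex combination $\bar y$ of tight edges with $\bar y\le z/(1-2^{-k})$ by $O(\tau^3k^3\log n)$ successive calls of MINC.*

*Proof.* Put $\eta=\gamma/(2k)$ and $z_0=z$. Suppose that $z_i$ is admissible. Then $z_i\ge\gamma\mathbf 1$, and the tight edges have packing value one for the capacities $z_i$. Apply Remark 3.6 with $\theta=\gamma$ and $\varepsilon=\eta/10$. After $O(\tau\eta^{-2}\log n)$ calls and normalization, we obtain a convex combination $y_i\le(1+\eta)z_i$ of tight edges.

Set $z_{i+1}=2z_i-y_i$. Then $z_{i+1}\ge(1-\eta)z_i$, and $z_{i+1}(D)=1$ for all $D\in\mathcal T$. Since $(1-\eta)^k(1-\gamma/2)\ge1-\gamma$, all of $z_0,\dots,z_k$ are admissible. Finally,

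$$z=\sum_{i=0}^{k-1}2^{-i-1}y_i+2^{-k}z_k.$$

We take for $\bar y$ the sum over $i$, divided by $1-2^{-k}$. □

**Theorem 4.4.** *For an ideal clutter with integral capacities and $\tau\ge1$, an optimal fractional packing with at most $n$ edges can be found in $O(\tau^3\log^4(n\tau))$ expected rounds, each consisting of $O(n)$ calls of MINC or MINB.*

*Proof.* Compute $\mathcal D$ by Lemma 4.2. This determines $H^*$ and $V_0$. Let $J$ be the space of vectors that are supported in $V_0$ and orthogonal to $H^*$, and let $b_1,\dots,b_s$ be an orthonormal basis of $J$. Put $\rho=\gamma/(2\tau)$ and $\kappa=\rho/(2n)$.

Let $x'$ equal $x$ on $V_0$ and $(1-\gamma/2)x$ elsewhere. The *targets* are $x'$ and the vectors $x'\pm\rho b_j$. They satisfy the hypothesis of Lemma 4.3 because $x\ge\mathbf 1/\tau$. Apply that lemma to all targets simultaneously, with $k=\lceil\log_2(1+1/\kappa)\rceil$. Within the stated number of rounds, we obtain for each target $z$ a convex combination $\bar y_z\le(1+\kappa)z$ of tight edges.

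Outside $V_0$ we have $\bar y_z\le x$. For $D\in\mathcal T$ we have $\bar y_z(D)=z(D)=1$, so the one-sided bound implies $|\bar y_z(v)-z(v)|\le\kappa$ for all $v\in V_0$.

Let $d_z$ equal $\bar y_z-x$ on $V_0$ and zero elsewhere. Then $d_z\in J$. For $z=x'\pm\rho b_j$, the distance from $d_z$ to $\pm\rho b_j$ is at most $\rho/(2\sqrt n)$. Every unit vector $u\in J$ has $|u^\top b_j|\ge1/\sqrt n$ for some $j$, and hence $u^\top d_z>0$ for some target $z$. By separation, the origin lies in the convex hull of the vectors $d_z$. This also holds trivially if $J=\{\mathbf 0\}$.

The corresponding convex combination of the $\bar y_z$ is at most $x$. Multiplying it by $\tau$ gives an optimal packing. We finish, without further calls, by computing a basic optimal solution of (1) restricted to the edges found. □

## 5 Lower Bounds

All instances in this section are clutters of $s$–$t$ paths in series-parallel networks, so they are ideal by the max-flow min-cut theorem. The algorithm knows the shape of the network, but the assignment of the labels $1,\dots,n$ to its arcs is random. Unused labels are public and belong to no edge.

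The oracles break ties lexicographically. Equivalently, they replace a query $c$ by $c+\xi(2^v)_{v\in V}$, where $\xi>0$ is sufficiently small and depends only on $c$. We may therefore assume that queries are positive and have unique answers.

Let $q\ge n$ bound the number of calls per round, and put $L=\lceil10\log_2q\rceil$.

### 5.1 Approximate Packings

Fix $0<\delta\le1/2$ and integers $r\ge1$ and $h\ge L$. Put $W=\lceil rh/\delta\rceil$. The network has main nodes $s=v_0,v_1,\dots,v_r=t$ and the following arcs, all of capacity one.

- For $1\le i\le r$, the *block* $A_i$ consists of $W$ internally disjoint paths from $v_{i-1}$ to $v_i$, each with $L$ arcs.
- For $1\le i<r$, the *exit* $O_i$ consists of $h$ parallel arcs from $v_i$ to $t$.

We call $A_i\cup O_i$ *level* $i$, where $O_r=\emptyset$. The arcs are labeled uniformly at random. Their number is at most

$$2rWL\le4r^2hL/\delta.\tag{4}$$

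A path has *depth* $i$ if its last arc lies in level $i$. Every minimal $s$–$t$ cut consists, for some $i$, of $O_1\cup\dots\cup O_{i-1}$ and one arc from each path of $A_i$. We call this $i$ the depth of the cut.

We have $\tau=W$, whereas the exits have total capacity less than $\delta W$. Hence every packing of value at least $\delta\tau$ uses a path of depth $r$.

**Lemma 5.1.** *Let $1\le i<r$. Condition on the labels of the levels below $i$, and fix a query $c$. The answer of MINC has depth greater than $i$ with probability at most $3n2^{-L}$. The same holds for MINB if $h\ge64rL/\delta$.*

*Proof.* Let $\mu$ be a median of $c$ on the remaining labels of the network. At least half of these labels have value at most $\mu$, and at least half have value at least $\mu$.

For MINC, the following two statements hold except with probability $2^{-h}+W2^{-L}$. Some arc of $O_i$ costs at most $\mu$, and each path of $A_{i+1}$ contains an arc of cost at least $\mu$. Leaving through $O_i$ is then no more expensive than going deeper.

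For MINB, put

$$X_j=\sum_{P\text{ a path of }A_j}\ \min\Big\{\mu,\ \min_{e\in P}c(e)\Big\}.$$

We exclude three events.

1. Some path of $A_i$ has no arc of value at most $\mu$. This has probability at most $W2^{-L}$.
2. Fewer than $h/4$ arcs of $O_i$ have value at least $\mu$. By Hoeffding's inequality for sampling without replacement, this has probability at most $e^{-h/8}\le2^{-L}$.
3. We have $X_i-X_j>h\mu/4$ for some $j>i$.

To bound the third event, pair the paths of $A_i$ with those of $A_j$. Exchanging the label sequences within any pair preserves the distribution. Given the unordered pairs, $X_i-X_j$ is therefore a sum of $W$ terms with independent uniform signs, each of absolute value at most $\mu$. Since $W\le2rh/\delta$, we have $h^2\ge32WL$. Hoeffding's inequality bounds the probability of the third event by $r\exp(-h^2/(32W))\le r2^{-L}$.

Suppose that none of these events occurs, and let $C=c(O_1\cup\dots\cup O_{i-1})$. The best cut of depth $i$ has capacity $C+X_i$. Every cut of depth $j>i$ has capacity at least

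$$C+c(O_i)+X_j\ge C+h\mu/4+X_j\ge C+X_i.$$

So the answer has depth at most $i$. □

**Theorem 5.2.** *Let $0<\delta\le1/2$, $q\ge n$ and $L=\lceil10\log_2q\rceil$. Suppose that a randomized algorithm uses at most $R$ rounds of at most $q$ calls. Suppose also that, for every ideal clutter on $n$ vertices with unit capacities, it outputs a packing of value at least $\delta\tau$ with probability at least $1/2$.*

*(a) If it uses only MINC, then $R\ge\lfloor\sqrt{\delta n}/(2L)\rfloor$.*

*(b) If it uses MINC and MINB, then $R\ge\lfloor(\delta^2n/(260L^2))^{1/3}\rfloor$.*

*Proof.* Let $r$ be the claimed bound, and suppose that $R<r$. Take $h=L$ in case (a), and $h=\lceil64rL/\delta\rceil\le65rL/\delta$ in case (b). By (4), the network has at most $n$ arcs. Fix the random choices of the algorithm.

Consider a modified run in which each call of round $i$ is answered by the best path or cut of depth at most $i$. By induction, the queries of round $i$ depend only on the labels of the levels below $i$. There are at most $q^2$ calls in all. By Lemma 5.1, the modified run differs from the true run with probability at most $3q^32^{-L}<1/8$.

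The output of the modified run depends only on the levels below $r$. The paths of depth $r$ are exactly the edges with $rL$ elements. Consider the first set of this size in the output. If the output is correct, this set exists and meets $A_r$ in one of its $W$ paths. Given the earlier levels, this happens with probability at most

$$W\Big/\binom{WL}{L}\le W^{1-L}<1/8.$$

The success probability over the random labels is therefore less than $1/4$ for every choice of the algorithm's randomness. Averaging gives a contradiction. □

In case (b), the instances satisfy $\tau=W=O(r^2L/\delta^2)$. For $\delta=1/2$ and polynomial $q$, they require $\Omega(\sqrt{\tau/\log n})$ rounds, and $n$ is polynomial in $\tau$. Hence the factor $\tau^3$ in Theorem 4.4 cannot be replaced by $\tau^{c}$ for any $c<1/2$.

### 5.2 Optimal Packings with One Oracle

The next theorem shows that Theorem 3.5 has no counterpart for optimal packings.

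**Theorem 5.3.** *Let $q\ge n$ and $L=\lceil10\log_2q\rceil$. Suppose that a randomized algorithm makes at most $q$ calls of MINC per round, and finds an optimal packing with probability at least $1/2$ for every ideal clutter on $n$ vertices and all integral capacities. Then it needs at least $\lfloor n/(2L)\rfloor$ rounds.*

*Proof.* Put $r=\lfloor n/(2L)\rfloor$, and take main nodes $s=v_1,\dots,v_{r+1}=t$. Level $i$ consists of $L$ parallel exit arcs from $v_i$ to $t$, and one path with $L$ arcs from $v_i$ to $v_{i+1}$. All its arcs have capacity $(L+1)^{r-i}$. The set of $2L$ labels of each level is public, and these labels are assigned to its arcs uniformly and independently of the other levels.

A maximum flow saturates every arc. Hence an optimal packing uses the unique path with $rL$ arcs.

A minimum cost path can use the long path of level $i$ only if the exit arcs are the $L$ most expensive arcs of that level. For a query independent of the assignment in level $i$, this has probability $\binom{2L}{L}^{-1}\le2^{-L}$.

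Suppose that fewer than $r$ rounds are used. Answer each call of round $i$ by the best path that uses an exit in one of the levels $1,\dots,i$. As before, this run differs from the true run with probability at most $q^22^{-L}$. Its output is independent of the assignment in level $r$. So its first set of size $rL$ is the required path with probability at most $2^{-L}$. The success probability is less than $1/2$. □

## 6 Conclusions

With a pricing oracle and polynomially many calls per round, fractional packing to any fixed accuracy takes $\sqrt n$ rounds, up to logarithmic factors. Ideal clutters with unit capacities are already worst-case instances. With both oracles, integral capacities admit optimal packing in a number of rounds polynomial in $\tau$ and $\log n$.

Two gaps remain in the two-oracle model. For constant-factor approximation, the exponent of $n$ lies between $1/3$ and $1/2$. For optimal packing with polylogarithmic dependence on $n$, the exponent of $\tau$ lies between $1/2$ and $3$.

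## References

[1] A. Abdi, G. Cornuéjols, D. Dadush, and M. Dalirrooyfard: Lower bounds for cube-ideal set-systems. Preprint, 2025.

[2] T. W. Anderson: The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6, 1955.

[3] B. Awerbuch, R. Khandekar, and S. Rao: Distributed algorithms for multicommodity flow problems via approximate steepest descent framework. *ACM Transactions on Algorithms*, 9, 2012.

[4] N. H. Bshouty and R. Cleve: On the exact learning of formulas in parallel. *Proceedings of FOCS*, 1992.

[5] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford: Complexity of highly parallel non-smooth convex optimization. *Proceedings of NeurIPS*, 2019.

[6] V. Chernozhukov, D. Chetverikov, and K. Kato: Central limit theorems and bootstrap in high dimensions. *Annals of Probability*, 45, 2017.

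[7] N. Garg and J. Könemann: Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM Journal on Computing*, 37, 2007.

[8] M. D. Grigoriadis and L. G. Khachiyan: Coordination complexity of parallel price-directive decomposition. *Mathematics of Operations Research*, 21, 1996.

[9] B. Haeupler, D. E. Hershkowitz, and T. Saranurak: Maximum length-constrained flows and disjoint paths: distributed, deterministic, and fast. *Proceedings of STOC*, 2023.

[10] W. Hoeffding: Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[11] A. Kalai and S. Vempala: Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71, 2005.

[12] R. M. Karp, E. Upfal, and A. Wigderson: The complexity of parallel search. *Journal of Computer and System Sciences*, 36, 1988.

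[13] M. Luby and N. Nisan: A parallel approximation algorithm for positive linear programming. *Proceedings of STOC*, 1993.

[14] Y. Matsuoka: Fractional packing in ideal clutters. METR 2007-04, University of Tokyo, 2007.

[15] V. Mirrokni, R. Paes Leme, A. Vladu, and S. C. Wong: Tight bounds for approximate Carathéodory and beyond. *Proceedings of ICML*, 2017.

[16] A. Nemirovski: On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10, 1994.

[17] S. A. Plotkin, D. B. Shmoys, and É. Tardos: Fast approximation algorithms for fractional packing and covering problems. *Mathematics of Operations Research*, 20, 1995.

[18] N. E. Young: Sequential and parallel algorithms for mixed packing and covering. *Proceedings of FOCS*, 2001.
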